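\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\Dcal}{\mathcal D_{\mathrm{cal}}}
\newcommand{\Sel}{\hat{\mathcal S}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\title{Elementary Proofs of FDR Guarantees for Conformal Selection\\ with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sesia and Svetnik that bounds the false discovery rate (FDR) of the Benjamini--Hochberg procedure applied to censoring-weighted conformal p-values, including its doubly robust version. The original argument rests on six auxiliary results, a bracketing-entropy maximal inequality, and the Efron--Stein inequality. Ours needs one lemma, which is proved in a few lines by reflecting a simple random walk. The conclusion is also slightly stronger: the constants are explicit, they do not depend on a lower bound for the survival probabilities, and the p-values need not be monotone in the score. We also give a one-paragraph proof of the companion theorem, which expresses the FDR through the event rate among selected patients.
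\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose a clinical study wishes to enroll patients who will remain event-free for three months, and can tolerate a $10\%$ rate of exceptions. A fitted survival model can rank the candidates, but deciding how many to enroll requires calibration data, in which some event times are hidden by censoring.

\citet{sesia2025} address this problem by applying the Benjamini--Hochberg (BH) procedure \citep{bh1995} to selective conformal p-values \citep{jin2023}. They correct for censoring by inverse probability of censoring weighting (IPCW), or by its augmented version (AIPCW). Their Theorem~1 shows that the FDR exceeds its nominal level by at most a model error plus a sampling error of order $n^{-1/2}$, both scaled by the inverse proportion of patients selected. Their Theorem~2 relates the FDR to the event rate among those patients.

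The first theorem is the harder one. The AIPCW pseudo-outcomes can be negative and are not monotone in the score threshold, and BH chooses that threshold after seeing the calibration data. The original proof deals with this by showing, through empirical process theory, that the p-value function is uniformly close to an oracle p-value function. We show that neither the oracle p-values nor that theory is needed.

\subsection{Contributions}

We prove both theorems in full, with four simplifications that are summarized in Table~\ref{tab:summary}.

First, we compute the bias by averaging over the censoring time \emph{before} the event time. The two augmentation terms then become the two halves of a product rule, and IPCW is a special case of the same calculation.

Second, we control the sampling error by rounding each monotone summand at random to zero or one. After symmetrization, the sums at all thresholds are positions of a single simple random walk. The reflection principle then gives the required second moment directly.

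Third, we use only one property of the p-values: a p-value below one is at least as large as the average pseudo-outcome at the same score. It is therefore unnecessary to analyze their monotone correction or the ``$+1$'' in their definition.

Fourth, we obtain the second theorem by left-censoring the p-values at a fixed level, with no leave-one-out expansion.

\begin{table}[!htb]
\centering\small
\caption{Ingredients of the original proofs and of the proofs given here. The first three rows concern the FDR bound, and the last concerns its relation to the event rate.}
\label{tab:summary}
\begin{tabular}{L{0.17\textwidth}L{0.40\textwidth}L{0.33\textwidth}}
\toprule
Task & \citet{sesia2025} & This paper\\
\midrule
Bias & Separate IPCW and AIPCW calculations; a double integral over time & One average over the censoring time; the product rule\\
\addlinespace
Sampling error & Brackets, entropy integral, cited maximal inequality, Efron--Stein & Reflection of one random walk\\
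\addlinespace
Null p-values & Oracle p-value function; two lemmas on super-uniformity and one on majorants & The pointwise inequality~\eqref{eq:property}\\
\addlinespace
Event rate & Leave-one-out expansion over patients and rejection counts & One conditioning\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

We retain from \citet{sesia2025} the separation of bias from sampling error, the representation of the pseudo-outcome as a difference of monotone functions, and the leave-one-out treatment of BH in the first theorem. The last of these is classical \citep{by2001,ferreira2006}. Augmented weighting, and the viewpoint of averaging over the censoring mechanism given the full data, go back to \citet{robins1992}.

Uniform bounds for sums of monotone functions are known, and we claim no novelty for the statement of Lemma~\ref{lem:walk}. Up to its constant, it follows from the exponential inequality of \citet{nguyen2024}. Symmetrization, and writing a monotone function as a mixture of indicators, are standard devices. Reflection was applied to empirical distribution functions by \citet{gnedenko1951}. Symmetrization followed by sorting is used by \citet{huang2021}, who study weighted and doubly robust estimates of distribution functions in contextual bandits. Closest to our setting, \citet{mao2026} obtains a product bound on the bias and a uniform high-probability error bound for AIPCW estimates of coverage, in order to calibrate prediction regions. Our proofs do not invoke any of these results.

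For known covariate-shift weights, \citet{lim2026} shows that BH applied to weighted conformal p-values can exceed its level by an amount of order $n^{-1/2}$. The general upper bound in that paper grows with the cohort size even when a fixed proportion is selected, and it does not cover signed pseudo-outcomes.

The second theorem is closely related to Theorem~3.1 of \citet{roquain2011}. For continuous p-values in the two-groups model, they show that the number of false discoveries of a step-up procedure is binomial given the number of rejections. Our proof allows atoms, which conformal p-values have. It combines the fixed-threshold observation of \citet{storey2003} with the backward stopping-time view of BH in \citet{storey2004}.

\section{Preliminaries}

\subsection{Notation and Assumptions}

A patient has covariates $X$, an event time $T>0$, and a censoring time $C>0$. The observation is $O=(X,\tilde T,E)$, where $\tilde T=T\wedge C$ and $E=\I{T<C}$. Let $S(t\mid x)=\P{T>t\mid X=x}$ and $G(t\mid x)=\P{C>t\mid X=x}$. Their estimates $\hat S$ and $\hat G$ are survival functions too: in $t$ they are non-increasing, right-continuous, and equal to one at zero. They may have jumps. The true and fitted censoring hazards are
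\[
 d\Lambda^C(u\mid x)=-\frac{dG(u\mid x)}{G(u^-\mid x)},
 \qquad
 d\hat\Lambda^C(u\mid x)=-\frac{d\hat G(u\mid x)}{\hat G(u^-\mid x)}.
\]
We usually omit the argument $X$, and $\int_0^t$ denotes an integral over $(0,t]$. Random functions are jointly measurable and probability spaces are complete, so the suprema below are random variables.

Fix a horizon $t_0>0$. The assumptions are those of \citet{sesia2025}.
\begin{enumerate}
\item[(A1)] Given $X$, the times $T$ and $C$ are independent and have continuous distributions. The calibration set $\Dcal$ consists of $n$ independent copies $O_1,\dots,O_n$ of $O$.
\item[(A2)] The models $\hat S,\hat G$ come from independent training data and are regarded as non-random. For some $c,s\in(0,1]$, we have $G,\hat G\ge c$ and $S,\hat S\ge s$ on $[0,t_0]$, for every $x$.
\item[(A3)] The cohort $(X_{n+j},T_{n+j},C_{n+j})$, $j\in[m]$, consists of independent copies of $(X,T,C)$, independent of the calibration and training data.
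\end{enumerate}

\subsection{Censoring-Weighted Conformal p-Values}

Fix a time shift $\gamma\ge0$. A patient's score, and the horizon associated with a threshold $z\in[0,1]$, are
\[
 Z=\hat S(t_0+\gamma\mid X),
 \qquad
 b_z(X)=\sup\{t\in[0,t_0]:\hat S(t+\gamma\mid X)\ge z\},
\]
with $\sup\emptyset=0$. Thus $b_z(X)$ is non-increasing in $z$, and it equals $t_0$ whenever $Z\ge z$.

Let $w=1/\hat G$. Since $dw(u)=-d\hat G(u)/\{\hat G(u)\hat G(u^-)\}$, we have $dw=w\,d\hat\Lambda^C$. The pseudo-outcome at a horizon $t\le t_0$ can therefore be written as
\begin{equation}\label{eq:psi}
 \hat\Psi(O,t)=
 \underbrace{\mathbb I[\tilde T\le t]\,w(\tilde T)\,\{E+(1-E)\hat Q(\tilde T,t)\}}_{A(O,t)}
 -\underbrace{\int_0^{\tilde T\wedge t}\hat Q(u,t)\,dw(u)}_{B(O,t)},
\end{equation}
where, for $0<u\le t$,
\[
 \hat Q(u,t)=0\quad\text{under IPCW},
 \qquad
 \hat Q(u,t)=1-\frac{\hat S(t)}{\hat S(u^-)}\quad\text{under AIPCW}.
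\]
In both cases, the p-value of cohort patient $j$ is $p_j=\hat p(Z_{n+j})$, where
\begin{equation}\label{eq:p}
 \hat H(z)=\frac1n\sum_{i=1}^n\hat\Psi(O_i,b_z(X_i)),
 \qquad
 \hat p(z)=0\vee\left(1\wedge\sup_{z'\in[z,1]}\frac{1+n\hat H(z')}{1+n}\right).
\end{equation}
Under IPCW the supremum is redundant, and \citet{sesia2025} write the event $\{T_i\le b_z(X_i)\}$ as $\{T_i\le t_0,\ \hat S(T_i+\gamma\mid X_i)\ge z\}$. These events coincide for all $z$ unless $\hat S(\cdot\mid X_i)$ jumps at $T_i+\gamma$, which has probability zero by (A1).

Because $\{1+n\hat H(z)\}/(1+n)$ is a convex combination of $1$ and $\hat H(z)$,
\begin{equation}\label{eq:property}
 \hat p(z)\ge 1\wedge\hat H(z)\qquad\text{for all }z\in[0,1].
\end{equation}
Nothing else about $\hat p$ will be used.\footnote{The original paper defines $b_z$ for $z>0$, and our formula extends it by $b_0=t_0$. That paper also gives a second expression for the IPCW p-value, which can differ from the first only by being larger at $z=0$. Both satisfy~\eqref{eq:property}.}

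\subsection{The Selection Rule}

Fix $\alpha\in(0,1)$. For $k=0,\dots,m$, let $\tau_k=\alpha k/m$ and $N(k)=\#\{j:p_j\le\tau_k\}$. The BH procedure selects
\[
 \Sel=\{j:p_j\le\tau_R\},\qquad\text{where}\quad R=\max\{k:N(k)\ge k\}.
\]
Here $|\Sel|=R$, because $N(R)>R$ would imply $N(R+1)\ge R+1$. Selecting patient $j$ is an error when $H_j^0=\I{T_{n+j}\le t_0}$ equals one, and
\[
 \mathrm{FDP}=\frac{1}{R\vee1}\sum_{j\in\Sel}H_j^0,
 \qquad
 \mathrm{FDR}=\EV{\mathrm{FDP}}.
\]

\section{Guarantees for Conformal Screening}

\subsection{Finite-Sample FDR Analysis}

Following \citet{sesia2025}, and writing $\|V\|_2=(\EV{V^2})^{1/2}$, we measure the model errors by
\[
 \mathcal G_n=\big\|\hat G(T)-G(T)\big\|_2,\qquad
 \mathcal S_n=\Big\|\sup_{u\le t_0}|\hat S(u)-S(u)|\Big\|_2,\qquad
 \mathcal L_n=\Big\|\int_0^{t_0}|d\hat\Lambda^C-d\Lambda^C|\Big\|_2,
\]
and the inverse proportion selected by
\[
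 \kappa_{n,m}=\EV{\frac{m}{R\vee1}},
 \qquad
 \kappa^{(2)}_{n,m}=\Big\|\frac{m}{R\vee1}\Big\|_2.
\]

\begin{theorem}\label{thm:fdr}
Assume \textup{(A1)--(A3)}. Let $\hat p$ be given by~\eqref{eq:p}, or more generally be any function $[0,1]\to[0,1]$ computed from $\Dcal$ that almost surely satisfies~\eqref{eq:property}. Then, for all $n,m\ge1$,
\begin{align*}
 \mathrm{FDR}&\le\alpha+\frac{\mathcal G_n}{c}\,\kappa_{n,m}+\frac{3}{c\sqrt n}\,\kappa^{(2)}_{n,m}
 &&\text{under IPCW},\\
 \mathrm{FDR}&\le\alpha+\frac{2\,\mathcal S_n\mathcal L_n}{c}\,\kappa_{n,m}+\frac{6}{c\sqrt n}\,\kappa^{(2)}_{n,m}
 &&\text{under AIPCW}.
\end{align*}
\end{theorem}

Section~\ref{app:fdr} contains the proof. Theorem~1 of \citet{sesia2025} asserts these inequalities with coefficient $O(\mathcal G_n+n^{-1})$ or $O(\mathcal S_n\mathcal L_n+n^{-1})$ for $\kappa_{n,m}$, and $O(n^{-1/2})$ for $\kappa^{(2)}_{n,m}$, the constants depending on $c$ and $s$. It follows immediately from Theorem~\ref{thm:fdr}, whether $m$ is fixed or grows. The $n^{-1}$ term turns out to be unnecessary, and $s$ serves only to make $\hat Q$ well defined.

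\subsection{Relation to the Event Rate Among Selected Patients}

The next result is Theorem~2 of \citet{sesia2025}. It does not depend on how the p-values are built.

\begin{theorem}\label{thm:risk}
Suppose that, given $\Dcal$, the pairs $(p_j,H_j^0)\in[0,1]\times\{0,1\}$, $j\in[m]$, are i.i.d. Let $\bar r(\tau;\Dcal)=\P{H_1^0=1\mid p_1\le\tau,\Dcal}$, taken to be zero if $\P{p_1\le\tau\mid\Dcal}=0$. Then
\[
 \mathrm{FDR}=\mathbb E\Big[\P{R>0\mid\Dcal}\cdot\EV{\bar r(\alpha R/m;\Dcal)\mid R>0,\Dcal}\Big],
\]
where the product is read as zero when its first factor vanishes.
\end{theorem}

Section~\ref{app:risk} contains the proof. It also shows that the number of false discoveries is binomial given $R$ and $\Dcal$, as in \citet{roquain2011}.

\section{Discussion}

The proof of Theorem~\ref{thm:fdr} uses two features of the pseudo-outcomes: their bias is small, and they are differences of bounded monotone functions of the threshold. Tied scores and jumps of the fitted models need no separate treatment. Since~\eqref{eq:property} survives the removal of the supremum in~\eqref{eq:p}, the monotone correction is not needed for the FDR bound, although it does ensure that patients are selected in the order of their scores.

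We have not tried to optimize the constants or to weaken the measures of model error. In particular, $\mathcal L_n$ remains a total variation distance, so it need not be small when $\hat G$ is a step function that is uniformly close to $G$.

\clearpage
\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Mathematical Proofs}

\subsection{An Auxiliary Lemma}

For a random function $g$ on $[0,1]$, write $\|g\|=\big\|\sup_z|g(z)|\big\|_2$.

\begin{lemma}\label{lem:walk}
If $f_1,\dots,f_n:[0,1]\to[0,1]$ are i.i.d.\ random non-increasing functions, then
\[
 \Big\|\sum_{i=1}^n(f_i-\mathbb Ef_i)\Big\|\le3\sqrt n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Take copies $f_i'$ of $f_i$, fair signs $\sigma_i$, and uniform variables $U_i$ on $(0,1)$, independent of one another and of the $f_i$. By Jensen's inequality, integrating out independent variables cannot increase $\|\cdot\|$. Hence
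\begin{align*}
 \Big\|\sum_i(f_i-\mathbb Ef_i)\Big\|
 \le\Big\|\sum_i(f_i-f_i')\Big\|
 &=\Big\|\sum_i\sigma_i(f_i-f_i')\Big\|\\
 &\le2\Big\|\sum_i\sigma_if_i\Big\|
 \le2\Big\|\sum_i\sigma_i\I{U_i\le f_i}\Big\|,
\end{align*}
where the first inequality integrates out the $f_i'$ and the last integrates out the $U_i$.

Condition on the $f_i$ and $U_i$. The sets $\{i:U_i\le f_i(z)\}$ shrink as $z$ grows, so they are all initial segments of one ordering of $[n]$, which does not depend on the signs. Adding the signs in that order gives a simple random walk $W_0,\dots,W_n$, and for every $z$ the last sum above is one of its positions.

Once $|W_k|$ first reaches a level $a>0$, the remaining displacement is symmetric, so $|W_n|\ge a$ with conditional probability at least $1/2$. Thus $\P{\max_k|W_k|\ge a}\le2\,\P{|W_n|\ge a}$. Integrating against $2a\,da$ gives $\EV{\max_kW_k^2}\le2n$, and $2\sqrt{2n}\le3\sqrt n$.
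\end{proof}

\subsection{Finite-Sample FDR Analysis}\label{app:fdr}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Let $\beta=\mathcal G_n/c$ under IPCW, and $\beta=2\mathcal S_n\mathcal L_n/c$ under AIPCW.

\medskip
\emph{Step 1: bias.}
Fix $z$, and put $t=b_z(X)$, $Y=\I{T\le t}$, $\hat\Psi=\hat\Psi(O,t)$, and $\rho=Gw$. Then $\rho(0)=1$ and $0\le\rho\le1/c$ on $[0,t_0]$. Since $G$ is continuous, the product rule gives
\[
 d\rho=w\,dG+G\,dw=\rho\,(d\hat\Lambda^C-d\Lambda^C).
\]
Given $(X,T)$, the time $C$ has distribution $-dG$, and $C\ge u$ with probability $G(u)$. Averaging~\eqref{eq:psi} over $C$ therefore yields
\begin{equation}\label{eq:average}
\begin{split}
 \mathbb E[\hat\Psi\mid X,T]
 &=Y\rho(T)-\int_0^{T\wedge t}\hat Q(u,t)\,\{w(u)\,dG(u)+G(u)\,dw(u)\}\\
 &=Y+\int_0^{T\wedge t}\{Y-\hat Q(u,t)\}\,d\rho(u).
\end{split}
\end{equation}
Under IPCW, the first line gives $|\mathbb E[\hat\Psi-Y]|\le\EV{Y|\rho(T)-1|}\le\mathcal G_n/c=\beta$. Under AIPCW, averaging the second line over $T$ gives
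\[
 \mathbb E[\hat\Psi-Y\mid X]=\int_0^t\{S(u)-S(t)-S(u)\hat Q(u,t)\}\,d\rho(u).
\]
The integrand equals
\[
 \frac{\hat S(t)}{\hat S(u^-)}\,\{S(u)-\hat S(u^-)\}+\{\hat S(t)-S(t)\}.
\]
Its absolute value is at most $2\sup_{v\le t_0}|\hat S(v)-S(v)|$, because the ratio is at most one and $S$ is continuous. As $|d\rho|\le|d\hat\Lambda^C-d\Lambda^C|/c$, Cauchy--Schwarz gives $|\mathbb E[\hat\Psi-Y]|\le\beta$ in this case too. Finally, $Z\ge z$ implies $t=t_0$, so in both cases
\begin{equation}\label{eq:bias}
 \P{T\le t_0,\ Z\ge z}\le\EV{Y}\le\mathbb E[\hat H(z)]+\beta.
\end{equation}

\emph{Step 2: sampling error.}
For $u\le t$, the quantity $\hat Q(u,t)$ lies in $[0,1]$ and is non-decreasing in $t$. The terms $A$ and $B$ in~\eqref{eq:psi} are therefore non-decreasing in $t$, and they lie between $0$ and $w(t_0)\le1/c$. Apply Lemma~\ref{lem:walk} to the functions $z\mapsto cA(O_i,b_z(X_i))$ and to the functions $z\mapsto cB(O_i,b_z(X_i))$. This gives
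\begin{equation}\label{eq:delta}
 \|\Delta\|_2\le\frac{6}{c\sqrt n},
 \qquad\text{where}\quad
 \Delta=\sup_z\big|\hat H(z)-\mathbb E[\hat H(z)]\big|.
\end{equation}
Under IPCW we have $B=0$, so $6$ may be replaced by $3$.

\medskip
\emph{Step 3: selection.}
Condition on $\Dcal$, which fixes $\hat p$, $\hat H$, and $\Delta$, and let $\tau<1$. If $\hat p(z)\le\tau$, then $\hat H(z)\le\tau$ by~\eqref{eq:property}, so the left side of~\eqref{eq:bias} is at most $\tau+\beta+\Delta$. The set of such $z$, if nonempty, is covered by an increasing sequence of intervals $[z_l,1]$ whose left endpoints belong to it. By (A3) and continuity of probability,
\begin{equation}\label{eq:null}
 \P{H_1^0=1,\ p_1\le\tau\mid\Dcal}\le\tau+\beta+\Delta.
\end{equation}

Let $K$ be the value of $R$ obtained after replacing $p_1$ by zero. Then $K\ge R\vee1$, and $K$ is independent of $(p_1,H_1^0)$ given $\Dcal$. If $1\in\Sel$, the replacement changes none of the counts $N(k)$ with $k\ge R$, so $K=R$. By symmetry among the cohort patients, and then~\eqref{eq:null} with $\tau=\tau_K$,
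\begin{align*}
 \EV{\mathrm{FDP}\mid\Dcal}
 &\le\EV{\frac mK\,H_1^0\,\I{p_1\le\tau_K}\,\middle|\,\Dcal}\\
 &\le\EV{\frac mK\,(\tau_K+\beta+\Delta)\,\middle|\,\Dcal}
 \le\alpha+(\beta+\Delta)\,\EV{\frac{m}{R\vee1}\,\middle|\,\Dcal}.
\end{align*}
Averaging over $\Dcal$ and applying Cauchy--Schwarz gives $\mathrm{FDR}\le\alpha+\beta\kappa_{n,m}+\|\Delta\|_2\,\kappa^{(2)}_{n,m}$. The theorem now follows from~\eqref{eq:delta}.
\end{proof}

\subsection{Relation to the Event Rate Among Selected Patients}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Fix $k\in[m]$, and condition on $\Dcal$ and on the left-censored values $p_1\vee\tau_k,\dots,p_m\vee\tau_k$. These determine the set $J=\{j:p_j\le\tau_k\}$ and the counts $N(k),\dots,N(m)$, and hence whether $R=k$. The pairs are independent given $\Dcal$, and all that has been revealed about a pair $j\in J$ is that $p_j\le\tau_k$. So the $H_j^0$, $j\in J$, are conditionally independent Bernoulli variables with mean $\bar r(\tau_k;\Dcal)$. On $\{R=k\}$ the FDP is their average, and on $\{R=0\}$ it is zero. Therefore
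\[
 \EV{\mathrm{FDP}\mid R,\Dcal}=\I{R>0}\,\bar r(\alpha R/m;\Dcal).
\]
Averaging over $R$ given $\Dcal$, and then over $\Dcal$, gives the stated formula.
\end{proof}

\end{document}
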